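# Sparse Identification under Dilution: A Square-Root Law for Error-Free Large-Scale Screening

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dilution limits how many samples can be pooled. The usual remedy is to cap the pool size at the number $\rho$ of samples among which one positive remains detectable, and to read each test as a logical OR. Identifying every set of at most $k$ positives among $n$ samples then takes order $\min\{n,kn/\rho\}$ tests. In this article, we treat dilution as part of the measurement and determine what it really costs. Consider a quantitative assay whose error is the limit of detection plus a fraction $\epsilon$ of the concentration, and viral loads up to $R$ times the level that must be detected. In the dilution-limited regime, the optimal number of non-adaptive tests is
$$\Theta\Big(\frac n\rho\big(\sqrt k+\min\{1,\epsilon R\}\,k\big)\Big).$$
The lower bound holds for every pooling design and every decoder. A precise assay therefore saves a factor of order $\sqrt k$, and no more. Binary tests with serial dilution attain the same number up to logarithmic factors, with a decoder that only adds and compares. For binary tests this is optimal when $\epsilon R\ge k^{-1/2}$. For sharper thresholds, we show that the exponent of $k$ lies between $3/8$ and $1/2$.

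**Index Terms:** Large-scale screening, group testing, dilution effect, limit of detection, sparse identification, discrepancy.

## I. Introduction

Early in an outbreak, a laboratory must find a few infections among very many samples, and a single missed case can start a new chain of transmission. Pooling saves tests, but it lowers the viral concentration, and an assay cannot see concentrations below its limit of detection (LOD). At low prevalence, dilution becomes the main restriction on the design.

Since the work of Dorfman [2], most of the theory has treated a pooled test as the OR of its samples, with dilution represented by a maximum pool size $\rho$. Gandikota et al. [3], Gebhard et al. [4] and Tan et al. [5] studied this constraint when a small failure probability is allowed. For error-free identification, Inan et al. [6] showed that order $\min\{n,kn/\rho\}$ tests are necessary. In large populations, Kautz–Singleton designs [7] match this bound. Li, Chai and Lai [1] formulated a more physical model, in which a pool is positive when its average viral load reaches the LOD. Their Logic Screening method (LoSc) uses logical elimination and over-selection, and its guarantees are again derived for OR outcomes.

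Other work uses more than the OR of a pool. Gerbner et al. [8] studied tests that respond to the fraction of positives, and Tran et al. [9] studied selectable thresholds on their number. In both models all positives contribute equally. In one-bit compressed sensing, universal support recovery takes about $k^2$ measurements [10], and $\mathcal O(Rk^{3/2}\log n)$ suffice when the dynamic range is $R$ [11]. The latter result uses dense signed measurements, which cannot be produced by pooling. Compressed sensing (CS) methods for PCR [12], [13] use quantitative readings of physical pools.

These results leave a basic question open. If concentrations can only be measured down to the LOD, how many tests does identification require? To our knowledge, the available bounds for error-free identification in the dilution-limited regime were the trivial lower bound $n/\rho$ and the upper bound of order $kn/\rho$.

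In this work, we close this gap for quantitative assays. The answer is $\sqrt k\,n/\rho$ for a precise assay, and it rises to $kn/\rho$ as the relative error grows. The square root comes from balancing two kinds of pools. *Calibration pools* measure the loads to an average accuracy $\eta$ and cost about $n/(\eta\rho)$ tests. The positives then carry a total uncertainty of only $\eta k$. Hence about $\eta k$ *confirmation pools* per sample suffice, where OR decoding needs $k$. Taking $\eta=k^{-1/2}$ equalizes the two costs.

Our main result is that no design does better. The proof combines a rank inequality for perturbed identity matrices [14] with Beck–Fiala rounding [15]. We also implement the scheme with binary tests, and prove lower bounds for them.

Subtracting a sparse estimate before applying an incoherent matrix is an idea from deterministic sketching [16]. Our calibration steps use the nonnegative regression of [13] and the minimum rule of [17]. The new elements are the allocation of precision under dilution, its realization by binary tests, and the lower bounds.

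Section II states the problem. Section III presents the method and the theorems, Section IV draws their consequences, and Section V concludes. The proofs are in the appendices.

## II. Problem Statement

We measure viral loads in units of the smallest load that must be detected. The load vector $x\in[0,R]^n$ has support $S$ with $|S|\le k$, where $R\ge2$ and $2\le k\le n$. For $P\subseteq[n]$, write $x(P)=\sum_{i\in P}x_i$. Put
$$\rho=1/\mathrm{LOD},\qquad N=n/\rho .$$
Thus $\rho$ is the largest pool size at which a unit load reaches the LOD. We assume $\rho\ge8$.

A design is a nonnegative $m\times n$ matrix $\Phi$ with row sums at most $1$. The entry $\Phi_{ti}$ is the fraction of the volume of test $t$ taken from sample $i$. Any remaining volume is buffer. The concentration in test $t$ is $c_t=(\Phi x)_t$. We consider two assays, each with a relative tolerance $0\le\epsilon\le1/4$.

*Quantitative assay.* The reading is an arbitrary number $y_t$ satisfying
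$$|y_t-c_t|\le \mathrm{LOD}+\epsilon c_t. \tag{1}$$
If the members of $P$ are mixed in equal volumes without buffer, the rescaled reading $Y_P=|P|y_t$ satisfies
$$|Y_P-x(P)|\le |P|/\rho+\epsilon x(P). \tag{2}$$

*Binary assay.* Here the members of a pool always have equal volumes. A test is a pair $(P,\theta)$ with $\theta\ge|P|/\rho$, in which each member has volume fraction $1/(\rho\theta)$. Its concentration reaches the LOD exactly when $x(P)\ge\theta$. The outcome is
$$\text{negative if } x(P)<\theta,\qquad \text{positive if } x(P)\ge(1+\epsilon)\theta, \tag{3}$$
and it is arbitrary otherwise. With $\epsilon=0$ and no buffer, this is the measurement model of [1].

A design and a decoder form a *correct scheme* if, for every admissible $x$ and all admissible readings, the output $\hat S$ satisfies
$$\{i:x_i\ge1\}\subseteq\hat S\subseteq S .$$
In particular, $\hat S=S$ whenever all nonzero loads are at least $1$. Our goal is to find the smallest $m$ for which a correct scheme exists. Throughout,
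$$\tau=\min\{1,\epsilon R\}.$$

## III. Calibrated Screening: Identifying Positive Samples

### A. Pooling Design

The designs use two operations on partitions of $[n]$.

*a) Cutting.* To cut a partition to size $s\ge1$, split each class into consecutive blocks of $2^{\lfloor\log_2s\rfloor}$ samples, allowing a shorter last block. A partition with $q$ classes gives at most $q+2n/s$ pools. The pool containing a given sample can only grow as $s$ increases.

*b) Reed–Solomon partitions [7].* Let $q\ge D$ be a prime with $q^\kappa\ge n$. Assign to the samples distinct polynomials of degree less than $\kappa$ over $\mathbb F_q$. Evaluation at $D$ distinct points gives $D$ partitions into at most $q$ classes. Any two samples share a class in fewer than $\kappa$ of them.

Suppose first that $\epsilon R\le1$. Choose an accuracy $\eta$ with $\max\{\epsilon R,1/k\}\le\eta\le1$. If $\eta\rho<1$, we test all samples individually, which takes $n<N/\eta$ tests. Otherwise we use the following designs.

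*c) Quantitative design.* Assume $N\ge k$, and let $\kappa=\lceil\log n/\log(2N/k)\rceil$.

- **Calibration.** Take $16\kappa$ partitions into $\lceil2^{10}N\rceil$ classes, and cut them to size $\eta\rho$.
- **Confirmation.** Take $D=\lceil536\kappa\eta k\rceil$ Reed–Solomon partitions, with $q$ the least prime that is at least $\max\{D,2N/k\}$. Cut them to size $\rho/8$.

*d) Binary design.* Let $\kappa=\lceil\log_2n\rceil$.

- **Calibration.** For each level $\ell=1,\dots,\lfloor R/\eta\rfloor$, take $4\kappa$ partitions into $32k$ classes. Cut them to size $\ell\eta\rho$, and test every pool at threshold $\ell\eta$.
- **Confirmation.** Take $D$ Reed–Solomon partitions, where $D=q$ is the least prime exceeding $160\kappa\eta k$. Put $r^*=\lceil R/(5\eta)\rceil$. For each partition and each $r=1,\dots,r^*$, cut to size $r\rho/8$ and test every pool at threshold $r/8$.

In both designs, the calibration partitions are fixed as in the appendices, where a random choice is shown to work.

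The binary design deliberately includes pools in which a single unit load is undetectable. The number of pools needed at threshold $\theta$ then falls in proportion to $1/\theta$, so a long series of thresholds is cheap.

*e) Imprecise assays.* If $\epsilon R>1$, we use only $D=\kappa k$ Reed–Solomon partitions, cut to size $\rho/8$. Here $q$ is the least prime with $q\ge D$ and $q^\kappa\ge n$. A pool counts as positive if $Y_P>1/4$, or if its binary test at threshold $1/2$ is positive. We report the samples all of whose pools are positive. This is correct, because every uninfected sample has a pool that avoids $S$.

### B. Decoding Algorithm

The decoder first estimates the loads. It then examines each sample after subtracting the estimated loads of the others.

**Algorithm 1: Decoding with a quantitative assay**

1. Find $\hat x\ge0$ minimizing $\sum_P|\hat x(P)-\max\{0,Y_P-\eta\}|$, where $P$ ranges over the calibration pools.
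2. For each $j$, let $\tilde x_j$ be the average of $Y_P-\hat x(P\setminus\{j\})$ over its $D$ confirmation pools.
3. Return $\hat S=\{j:\tilde x_j>3/8\}$.

**Algorithm 2: Decoding with a binary assay**

1. If $i$ lies in a negative calibration test of level $1$, set $\hat x_i=0$. Otherwise, let $\hat x_i$ be the minimum of $R$ and the values $(1+\epsilon)\theta$ of the negative calibration tests containing $i$.
2. A Reed–Solomon partition *clears* $j$ if one of its tests $(P,\theta)$ is negative, contains $j$, and satisfies
$$(1+\epsilon)\theta\le\hat x(P\setminus\{j\})+1/2 .$$
3. Return the samples that are not cleared by a majority of the $D$ partitions.

Algorithm 1 solves one linear program. Algorithm 2 makes a constant number of passes through the pooling matrix and uses only additions and comparisons.

### C. Performance Guarantees

All constants in the following theorems are absolute.

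**Theorem 1 (Necessary Tests, Quantitative Assay).** *Every correct scheme satisfies*
$$m\ge\min\Big\{\frac n4,\ \frac{\sqrt k\,N}{9}\Big\}. \tag{4}$$
*If $\rho\ge k$, it also satisfies $m\ge\tau kN/8$. Both bounds hold even if all nonzero loads are known to lie in $[1,R]$.*

The proof is given in Appendix A. The bound (4) remains valid for signed matrices $\Phi$ whose rows have $\ell_1$ norm at most $1$.

**Theorem 2 (Sufficient Tests, Quantitative Assay).** *Let $N\ge k$, $\kappa=\lceil\log n/\log(2N/k)\rceil$ and $\max\{\tau,1/k\}\le\eta\le1$. There is a correct scheme with*
$$m=\mathcal O\big(\kappa^2N(1/\eta+\eta k)\big)$$
*in which each sample enters $\mathcal O(\kappa\eta k)$ pools.*

The proof is given in Appendix B.

*Optimal $\eta$:* The sum $1/\eta+\eta k$ is minimized at
$$\eta^*=\max\{k^{-1/2},\tau\},$$
where it is at most $2(\sqrt k+\tau k)$. We also use $\eta^*$ in the binary design.

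**Theorem 3 (Sufficient Tests, Binary Assay).** *There is a correct scheme with*
$$m=\mathcal O\big((N+kR)(\sqrt k+\tau k)\log^2n\big).$$

The proof is given in Appendix C.

**Theorem 4 (Necessary Tests, Binary Assay).** *Every correct scheme satisfies*
$$m\ge\min\Big\{\frac n4,\ \frac{k^{3/8}N}{13}\Big\}. \tag{5}$$
*If $\rho\ge k$, it also satisfies $m\ge\tau kN/16$.*

The proof is given in Appendix D.

**Remark 1.** Theorem 1 does not apply to the binary assay. A perfectly sharp threshold separates two concentrations on opposite sides of the LOD however close they are, which an assay obeying (1) cannot do. The proof of (5) uses positives with loads below $1$. The second bound of Theorem 4 uses only loads in $[1,R]$.

### D. Conjecture on a Tighter Bound

Theorems 3 and 4 leave a polynomial gap when $\epsilon R$ is much smaller than $k^{-1/2}$. We have not closed it.

**Conjecture 1.** *For the binary assay with $\epsilon=0$, $R=2$ and $k\le\rho\le n/k$, every correct scheme needs $\sqrt k\,N$ tests, up to factors polylogarithmic in $n$.*

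## IV. Results

This section states the consequences of the theorems. They concern orders of growth. We have not optimized the constants or run simulations.

### A. The Optimal Number of Tests

**Corollary 1 (Square-Root Law).** *Fix $\beta>0$ and suppose that $k\le\rho\le n^{1-\beta}/k$. With a quantitative assay, the smallest number of tests in a correct scheme is*
$$m^*=\Theta\Big(\frac n\rho\big(\sqrt k+\min\{1,\epsilon R\}\,k\big)\Big), \tag{6}$$
*with constants depending only on $\beta$. If $\epsilon R\le k^{-1/2}$, the condition $k\le\rho$ can be dropped, and $m^*=\Theta(\min\{n,\sqrt k\,n/\rho\})$.*

*Proof.* Since $N/k\ge n^\beta$, we have $\kappa\le\lceil1/\beta\rceil$. Combine Theorem 1 with Theorem 2 at $\eta=\eta^*$, and with individual testing. ∎

The same formula holds up to a factor $\mathcal O(\log^2n)$ for all $k\le\rho\le n/k$. The upper end $n/k$ is the pool size recommended in [1], so this range extends to the point where dilution stops being a restriction.

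**Table I.** Tests per $\rho$ samples, $m^*/N$, up to logarithmic factors, for $k\le\rho\le n/(kR)$.

| Readout | $\epsilon R<k^{-1/2}$ | $k^{-1/2}\le\epsilon R\le1$ | $\epsilon R>1$ |
|---|---|---|---|
| OR outcomes with capped pools [6], [7] | $k$ | $k$ | $k$ |
| Quantitative assay | $\sqrt k$ | $\epsilon Rk$ | $k$ |
| Binary assay | between $k^{3/8}$ and $\sqrt k$ | $\epsilon Rk$ | $k$ |

### B. Comparison with Hard Pool-Size Constraints

The product $\epsilon R$ decides whether the usual treatment of dilution loses anything. If the uncertainty in the strongest load exceeds the weakest load of interest, then capped pools with OR decoding are optimal in order. Otherwise they use a factor of order $\min\{\sqrt k,1/(\epsilon R)\}$ more tests than necessary.

The range in which error-free pooling is useful also changes. With OR outcomes, individual testing is optimal once $k\ge\rho$ [6]. With a precise quantitative assay, the transition occurs at $k$ of order $\rho^2$.

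### C. Comparison with CS-Based Methods

The simulations in [1] suggest that a simple decoder for binary outcomes can come close to CS-based methods. Theorems 1 and 3 establish this for error-free screening. When $N\ge kR$ and $\rho\ge k$, no scheme using the readings (1) can improve on the binary design with Algorithm 2 by more than a factor $\mathcal O(\log^2n)$.

### D. Impact of Sample Usage and Failure Probability

Theorem 2 trades tests against sample usage. Take $\epsilon=0$ and bounded $\kappa$. For $1\le P_c\le\sqrt k$, the choice $\eta=P_c/k$ gives $\mathcal O(P_c)$ pools per sample and $\mathcal O(kN/P_c)$ tests. In particular, a bounded number of pools per sample already achieves $\mathcal O(kN)$ tests. The Kautz–Singleton design needs more than $k$ pools per sample for this.

The lower bounds also apply to very reliable randomized schemes. Suppose that, for each support, a random scheme is correct for all loads and readings with probability at least $1-\delta$. If $s\le k$ and $\delta(n+1)^s<1$, a union bound gives a correct scheme for sparsity $s$. Theorems 1 and 4 then hold with $s$ in place of $k$. For moderate $\delta$, capped pools already achieve $\mathcal O(N\log n)$ tests when $N\ge k$ [3], so our gains concern high reliability.

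## V. Conclusion

We have determined the order of the number of tests needed for error-free screening with a quantitative assay in the dilution-limited regime. A precise assay reduces the dependence on the number of positives from $k$ to $\sqrt k$, and no design reduces it further. Binary tests with serial dilution achieve the same savings up to logarithmic factors. The optimal exponent for perfectly sharp binary thresholds remains open, as does the optimal trade-off with sample usage.

## Appendix A: Proof of Theorem 1

We first recall the rounding theorem of Beck and Fiala [15], with its short proof.

**Lemma 1.** *Let every column of a real matrix $A$ have $\ell_1$ norm at most $b$. For every vector $v$, there is a vector $u$ with $u_i\in\{\lfloor v_i\rfloor,\lceil v_i\rceil\}$ and $\|A(u-v)\|_\infty\le b$.*

*Proof.* Start at $v$. Call a coordinate floating if it is not an integer. Call a row active if its $\ell_1$ norm on the floating coordinates exceeds $b$. As long as floating coordinates remain, they outnumber the active rows. We can therefore move them, keeping all active rows constant, until one more becomes an integer. Repeat until none is floating. The value of a row changes only after it becomes inactive, and then by at most $b$ in total. ∎

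The next lemma is the core of the lower bound.

**Lemma 2.** *Let $A$ be a real $m\times n'$ matrix whose rows have $\ell_1$ norm at most $\rho$ and whose columns have $\ell_1$ norm at most $\Delta$. Suppose that $2m\le n'$ and $m\rho\le\Delta n'$. Then there is a vector $z$ with*
$$\|z\|_\infty=1,\qquad \|Az\|_\infty\le1,\qquad \|z\|_0\le16\Delta^2+3 .$$

*Proof.* Write $a^i$ for the columns of $A$.

*a) A fractional solution.* We claim that there are an index $j$ and a vector $w$ with
$$w_j=0,\qquad \|w\|_1\le4\Delta,\qquad \|a^j-Aw\|_\infty\le1/2. \tag{7}$$
By the minimax theorem, the minimum of $\|a^j-Aw\|_\infty$ subject to the first two conditions equals
$$\max_{\|y\|_1\le1}\Big(y\cdot a^j-4\Delta\max_{i\ne j}|y\cdot a^i|\Big).$$
If the claim fails, then for each $j$ some $y^j$ makes this expression exceed $1/2$. Define
$$B_{ji}=\frac{y^j\cdot a^i}{y^j\cdot a^j}.$$
The $n'\times n'$ matrix $B$ has rank at most $m$ and unit diagonal. Its other entries have absolute value less than $1/(4\Delta)$. Since $\|(y^j)^{\mathsf T}A\|_1\le\rho$ and $y^j\cdot a^j>1/2$, its rows have $\ell_1$ norm less than $2\rho$. Hence
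$$\|B\|_F^2<n'\Big(1+\frac{\rho}{2\Delta}\Big).$$
The trace of a matrix is at most the sum of its singular values, so $(\operatorname{tr}B)^2\le m\|B\|_F^2$. This gives
$$n'<m+\frac{m\rho}{2\Delta}\le n',$$
a contradiction. The claim follows.

*b) Rounding.* Append the row $\Delta\operatorname{sign}(w)^{\mathsf T}$ to $A$. The columns now have $\ell_1$ norm at most $2\Delta$. Apply Lemma 1 to $v=4\Delta w$. Each $u_i$ is zero or has the sign of $w_i$, and $u_j=0$. The appended row therefore gives
$$\|u\|_0\le\|u\|_1\le\|v\|_1+2\le16\Delta^2+2 .$$
The original rows give $\|A(u/(4\Delta)-w)\|_\infty\le1/2$. By (7), the vector $z=e_j-u/(4\Delta)$ satisfies $\|Az\|_\infty\le1$ and $z_j=1$. Dividing it by $\|z\|_\infty\ge1$ completes the proof. ∎

*Proof of Theorem 1.* Put $A=\rho\Phi$ and
$$\Delta=2m/N. \tag{8}$$
The entries of $A$ sum to at most $m\rho=\Delta n/2$. Hence the set $V$ of samples whose columns have $\ell_1$ norm at most $\Delta$ has at least $n/2$ elements.

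By (1), two load vectors admit a common reading whenever $\|A(x-x')\|_\infty\le1$. A correct scheme must distinguish $e_j$ from $0$ for $j\in V$, so $\Delta>1$.

*a) The square-root bound.* Suppose that $m\le n/4$. Apply Lemma 2 to the columns in $V$. After a change of sign if necessary, the resulting vector has $z_j=1$ for some $j$. Let $I=\operatorname{supp}(z)\setminus\{j\}$, and let $z^+$ and $z^-$ be the positive and negative parts of $z$. Set
$$x=z^++\mathbf 1_I,\qquad x'=z^-+\mathbf 1_I .$$
These vectors admit a common reading, and their nonzero entries lie in $[1,2]$. Moreover, $x_j=1$ and $x'_j=0$, so no output is correct for both. Therefore $k<16\Delta^2+3\le19\Delta^2$. By (8), $m\ge\sqrt kN/9$.

*b) The tolerance bound.* Assume $\epsilon>0$ and $\rho\ge k$. If $m\ge\tau n/4$, there is nothing to prove. Otherwise, put $h=\lceil1/(\epsilon R)\rceil\le2/\tau$ and mark the positions of the $h$ largest entries of each row. Fewer than $n/2$ samples are marked, so some $j\in V$ is unmarked.

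At most $\Delta$ rows have $A_{tj}>1$. Let $x'$ equal $R$ at the marked positions of these rows, and $0$ elsewhere. Each such row satisfies
$$\epsilon(Ax')_t\ge\epsilon hRA_{tj}\ge A_{tj}.$$
Thus $A_{tj}\le1+\epsilon(Ax')_t$ for every $t$. The exact concentrations of $x'+e_j$ are therefore admissible readings for $x'$.

Correctness requires $k<h\Delta+1\le4\Delta/\tau$. By (8), $m\ge\tau kN/8$. ∎

## Appendix B: Proof of Theorem 2

We use the robust null space property of expanders [18], in the form given in [19, Theorem 13.11] with expansion constant $1/8$.

**Lemma 3.** *Let $G$ be a $0/1$ matrix with $d$ ones in each column. Suppose that every set $T$ of at most $2k$ columns meets at least $\frac78d|T|$ rows. Then, for every vector $v$ and every set $S$ with $|S|\le k$,*
$$\|v_S\|_1\le\tfrac12\|v_{S^c}\|_1+\tfrac2d\|Gv\|_1 .$$

*Proof of Theorem 2.* If $\epsilon R>1$, then $\eta=1$. The design of Section III-A(e) has $\kappa k$ pools per sample and at most $\kappa k(q+16N)=\mathcal O(\kappa^2kN)$ tests. If $\eta\rho<1$, individual testing meets the bound. We may therefore assume that $\epsilon R\le\eta$ and $\eta\rho\ge1$.

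*a) Choice of the calibration pools.* Choose the $d=16\kappa$ partitions by assigning samples to classes independently and uniformly. Fix a set $T$ of size $s\le2k$, and reveal its $sd$ assignments one at a time. Each falls into an already occupied class of its partition with conditional probability at most $2k/(2^{10}N)$. The probability of at least $sd/8$ such repetitions is at most
$$2^{sd}\Big(\frac{2k}{2^{10}N}\Big)^{sd/8}=\Big(\frac{k}{2N}\Big)^{2\kappa s}\le n^{-2s}.$$
The sum over all $T$ is less than $1$. Fix partitions for which none of these events occurs. Cutting can only increase the number of pools that $T$ meets, so the incidence matrix $G$ of the calibration pools satisfies the hypothesis of Lemma 3.

*b) Calibration.* Let $b_P=\max\{0,Y_P-\eta\}$. By (2), $b_P=0$ if $x(P)=0$. For the at most $dk$ other pools, $|b_P-x(P)|\le2\eta+\epsilon x(P)$. Hence
$$\|Gx-b\|_1\le2d\eta k+d\epsilon Rk\le3d\eta k .$$
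Put $v=\hat x-x$ and $E=\|Gv\|_1/d$. Since $\hat x$ minimizes $\|G\hat x-b\|_1$, we have $E\le6\eta k$.

The vector $v$ is nonnegative outside $S$, and $|\sum_iv_i|\le E$ because every column of $G$ sums to $d$. Thus $\|v_{S^c}\|_1\le\|v_S\|_1+E$. Lemma 3 now gives $\|v_S\|_1\le5E$, and so
$$\|\hat x-x\|_1\le11E\le66\eta k .$$

*c) Confirmation.* For a confirmation pool $P\ni j$, inequality (2) gives
$$|Y_P-\hat x(P\setminus\{j\})-x_j|\le\frac18+\epsilon x_j+\sum_{i\in P\setminus\{j\}}\big(\epsilon x_i+|v_i|\big).$$
Each $i\ne j$ lies in fewer than $\kappa$ of these pools. Averaging over them yields
$$|\tilde x_j-x_j|\le\frac18+\epsilon x_j+\frac{67\kappa\eta k}{D}\le\frac14+\frac{x_j}4 .$$
Thus $\tilde x_j\le1/4$ if $x_j=0$, and $\tilde x_j\ge1/2$ if $x_j\ge1$. The scheme is correct.

*d) Number of tests.* Calibration uses $\mathcal O(\kappa N/\eta)$ tests. Since $q=\mathcal O(\kappa N)$, confirmation uses at most $D(q+16N)=\mathcal O(\kappa^2\eta kN)$ tests. Each sample enters $d+D=\mathcal O(\kappa\eta k)$ pools. ∎

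## Appendix C: Proof of Theorem 3

Take $\eta=\eta^*$. If $\eta\rho<1$ or $kR\ge n$, individual testing meets the bound. If $\epsilon R>1$, the design of Section III-A(e) uses $\mathcal O(\kappa k(\kappa k+N))$ tests, which also meets it. In the remaining case, $\epsilon R\le\eta$ and there are at most $n$ levels.

Call a pair $(i,\ell)$ *blocked* by $S$ if, in each of the $4\kappa$ partitions of level $\ell$, sample $i$ shares its class with a member of $S\setminus\{i\}$.

**Lemma 4.** *The calibration partitions can be chosen so that every set $S$ with $|S|\le k$ blocks fewer than $k$ pairs.*

*Proof.* Assign samples to classes independently and uniformly. By monotonicity, it suffices to consider $|S|=k$. Fix $S$ and a set of $k$ pairs. Let $J$ be the set of samples that these pairs specify at one level, and consider one partition of that level.

Reveal the classes of $S\setminus J$ first, and then those of $J$. If every member of $J$ shares its class with another member of $S\cup J$, then at least $|J|/2$ members of $J$ fall into already occupied classes. Each does so with conditional probability at most $2k/(32k)=1/16$. The event therefore has probability at most $2^{|J|}16^{-|J|/2}=2^{-|J|}$.

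Multiplying over partitions and levels, all $k$ pairs are blocked with probability at most $2^{-4\kappa k}\le n^{-4k}$. There are at most $n^k\cdot n^{2k}$ choices of $S$ and the pairs, so a union bound proves the lemma. ∎

*Proof of Theorem 3.*

*a) Calibration.* Let $b_i$ be the number of levels blocked for $i$, so that $\sum_ib_i<k$. At an unblocked level $\ell$, some pool containing $i$ has load exactly $x_i$. Its test is negative if $\ell\eta>x_i$.

Consider the first $b_i+1$ multiples of $\eta$ that exceed $x_i$. Either one of them is the threshold of an unblocked level, or the last exceeds $R$. In both cases,
$$\hat x_i\le(1+\epsilon)\big(x_i+\eta(b_i+1)\big).$$

A negative test containing $i$ implies $x_i<(1+\epsilon)\theta$. Hence $\hat x_i\ge x_i$, unless $\hat x_i$ was set to zero, in which case $x_i<(1+\epsilon)\eta$.

Put $v=\hat x-x$. For $i\in S$, these inequalities give $|v_i|\le\eta+\frac54\eta(b_i+1)$. For $i\notin S$, we have $\hat x_i=0$ if $b_i=0$, so $|v_i|\le\frac52\eta b_i$ in all cases. Summing gives
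$$\|v\|_1\le5\eta k .$$

*b) Confirmation.* Fix $j$. Call a Reed–Solomon partition *good* if the class $Q$ containing $j$ satisfies
$$\sum_{i\in Q\setminus\{j\}}|v_i|\le\frac18,\qquad x(Q\setminus\{j\})<\frac{r^*}8 .$$
Each $i\ne j$ shares a class with $j$ in fewer than $\kappa$ partitions. The number of partitions that are not good is therefore at most
$$8\kappa\cdot5\eta k+\frac{8\kappa Rk}{r^*}\le80\kappa\eta k<\frac D2 .$$
It remains to show that every good partition votes correctly.

If $x_j\ge1$, each of its negative tests $(P,\theta)$ containing $j$ satisfies
$$(1+\epsilon)\theta>x(P)\ge\hat x(P\setminus\{j\})+7/8 .$$
So the partition does not clear $j$.

If $x_j=0$, let $P_1\subseteq\dots\subseteq P_{r^*}\subseteq Q$ be the partition's pools containing $j$. The last test is negative, since $x(Q)<r^*/8$. Let $r$ be the first index with a negative test. Either $r=1$ or the preceding test is positive, so $x(P_r)\ge(r-1)/8$. Also, $\epsilon r^*\le1/5+1/4<1$. Hence
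$$(1+\epsilon)\frac r8\le x(P_r)+\frac14\le\hat x(P_r\setminus\{j\})+\frac38 .$$
So the partition clears $j$. The scheme is correct.

*c) Number of tests.* Calibration uses at most
$$4\kappa\sum_{\ell\le R/\eta}\Big(32k+\frac{2N}{\ell\eta}\Big)=\mathcal O\Big(\frac{(N+kR)\log^2n}{\eta}\Big)$$
tests. Since $qr^*=\mathcal O(\kappa kR)$, confirmation uses at most
$$D\sum_{r\le r^*}\Big(q+\frac{16N}{r}\Big)=\mathcal O\big(\eta k(N+kR)\log^2n\big)$$
tests. Substituting $\eta=\eta^*$ completes the proof. ∎

## Appendix D: Proof of Theorem 4

Let the tests be $(P_t,\theta_t)$, and define $\Delta$ by (8). Since $\sum_t|P_t|/\theta_t\le m\rho$, the set
$$V=\Big\{i:\sum_{t:\,i\in P_t}\frac1{\theta_t}\le\Delta\Big\}$$
has at least $n/2$ elements. We have $\Delta\ge1$, since otherwise $e_j$ and $0$ would both give only negative outcomes for $j\in V$.

### a) The bound (5)

Suppose that $m\le n/4$. We let each test be positive exactly when its load is at least $\theta_t$, which (3) allows for every $\epsilon$. We construct two vectors with equal outcomes, and then make them sparse.

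*A small kernel vector.* Let $\Pi$ be the orthogonal projection of $\mathbb R^V$ onto the span of the indicators of the sets $P_t\cap V$. Its trace is at most $m$, so some $j\in V$ has $\Pi_{jj}\le2m/n\le1/2$. Put
$$z=\frac{e_j-\Pi e_j}{1-\Pi_{jj}},$$
extended by zero outside $V$. Then $z_j=1$, $z(P_t)=0$ for all $t$, and
$$\sum_{i\ne j}z_i^2=\frac{\Pi_{jj}}{1-\Pi_{jj}}\le\min\Big\{1,\frac{2\Delta}\rho\Big\}. \tag{9}$$

Let $s_t=z^+(P_t)=z^-(P_t)$ and $T=\{t:2s_t\ge\theta_t\}$. For $t\in T$, the Cauchy–Schwarz inequality and $|P_t|\le\rho\theta_t$ give
$$\frac14\le\frac{s_t^2}{\theta_t^2}\le\frac{\rho}{\theta_t}\sum_{i\in P_t}(z_i^-)^2 .$$
We apply (9) to this inequality, first for a single $t$ and then after summing over $T$. This yields
$$\theta_t\le8\Delta\quad(t\in T),\qquad |T|\le8\Delta^2. \tag{10}$$

*Reducing the total load.* For $u\in[1,2]$, the vectors $uz^+$ and $uz^-$ have equal outcomes and entries in $[0,2]$. Put $\gamma=\Delta^{-2/3}/4$. Call a test *critical* if
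$$\theta_t\le us_t<(1+\gamma)\theta_t .$$
Only tests in $T$ can be critical, and each is critical for a set of values of $u$ of length at most $2\gamma$. Fix $u$ for which at most $16\gamma\Delta^2$ tests are critical.

In each of the two vectors, delete every entry that is at most $\gamma/\rho$ and belongs to no critical pool. Critical pools keep their loads. Every other pool loses at most $\gamma\theta_t$, so no outcome changes. By (9) and (10), the total load of each remaining vector is at most
$$2+\frac{8\Delta}{\gamma}+16\gamma\Delta^2\cdot8\gamma\Delta\le42\Delta^{5/3}=:M .$$
The three terms bound the entry at $j$, the other entries exceeding $\gamma/\rho$, and the small entries in critical pools.

*Reducing the support.* Let $v$ be either remaining vector. Consider the polytope of vectors $w\in[0,2]^V$ with $w_j=v_j$, $\|w\|_1\le M$, and
$$\begin{aligned}w(P_t)&=v(P_t)&&\text{if }v(P_t)\ge\theta_t/2,\\ w(P_t)&\le\theta_t/2&&\text{otherwise.}\end{aligned}$$
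It contains $v$, and all its points have the same outcomes as $v$.

Take a vertex $w$. Its support is no larger than the number of tight constraints other than those of the form $w_i\ge0$. Every tight pool constraint has $w(P_t)/\theta_t\ge1/2$, whereas $\sum_tw(P_t)/\theta_t\le\Delta M$. Also, at most $M/2$ entries equal $2$. Hence
$$\|w\|_0\le2+M/2+2\Delta M\le3\Delta M=126\Delta^{8/3}.$$

We obtain two vectors of this sparsity with equal outcomes. One has load at least $1$ at $j$, and the other has load $0$ there. Correctness requires $k<126\Delta^{8/3}$, and (8) gives $m\ge k^{3/8}N/13$.

### b) The tolerance bound

Assume $\epsilon>0$ and $\rho\ge k$. We may suppose that $m<\tau n/6$. Put $h=\lceil2/(\epsilon R)\rceil\le3/\tau$. Pools with at most $h$ members cover fewer than $n/2$ samples, so some $j\in V$ lies in none of them.

Given $x'$ with $x'_j=0$, call a test containing $j$ *pivotal* if
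$$x'(P_t)<\theta_t\quad\text{and}\quad x'(P_t)+1\ge(1+\epsilon)\theta_t .$$
This forces $\theta_t<1/\epsilon$. If no test is pivotal, then $x'$ and $x'+e_j$ admit a common outcome vector.

Start with $x'=0$. While some test is pivotal, choose an unloaded member of its pool other than $j$, and give it an independent uniform load in $[R/2,R]$. Such a member exists: the pool has load less than $1/\epsilon$, so it has fewer than $h$ loaded members. The new load is at least $1$, so this test is never pivotal again. The number of steps is therefore at most the number of tests that are ever pivotal.

At most $\Delta$ tests containing $j$ have $\theta_t\le1$, and at most $\Delta/\epsilon$ have $1<\theta_t<1/\epsilon$. A test of the second kind is not pivotal initially. It becomes pivotal only if an increment takes its load into $[\theta_t-1,\theta_t)$. Such an increment must start in $[\theta_t-1-R,\theta_t)$. At most three increments start there, since each is at least $R/2$. Each lands in the target interval with conditional probability at most $2/R$.

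The expected number of steps is thus at most
$$\Delta+\frac{6\Delta}{\epsilon R}\le\frac{7\Delta}{\tau},$$
and some run takes no more. Correctness requires $k<7\Delta/\tau+1\le8\Delta/\tau$. By (8), $m\ge\tau kN/16$. ∎
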